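\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cs}{c^{\star}}
\newcommand{\multiset}[1]{\{\!\{#1\}\!\}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TriAtt}{\operatorname{TriAtt}}
\newcommand{\HE}{\mathcal H_{\mathrm{EVT}}}
\newcommand{\HS}{\mathcal H_{\mathrm{ST}}}
\newcommand{\din}{d^{\mathrm{in}}}
\newcommand{\dout}{d^{\mathrm{out}}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
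\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}

\title{Narrow Encoders, Wide Caches:\\ Optimal Depth and Width for Graph and Path Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guichaoua and Laine proved that the Edge--Vertex Transformer (EVT) and the graph-to-path architecture StrikeTwice uniformly approximate every continuous prediction determined by stable $2$-FWL colors, when depth and widths may grow with the target and the accuracy.
In this article, we show that depth and state width can be fixed in advance, and we determine up to constant factors how large they must be.
On graphs with at most $N$ vertices and real features, the least depth at which EVT with state width $w$ is universal is $\Theta(N+N^2/w)$, for every $w$ above a constant.
Linear depth therefore needs only linear width, and quadratic depth needs only constant width.
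StrikeTwice obeys the same law for paths with two occurrences.
From three occurrences on, depth $\Theta(N)$ and width $\Theta(N^2)$ are necessary and sufficient, whatever the path length.
This bound on the width of the cache holds for every continuous equivariant encoder.
On a domain of dimension $m$, the same statements hold with $m$ in place of $N^2$.
The only sizes that still depend on the target and the accuracy are the hidden widths of the pointwise MLPs.
\end{abstract}

\section{Introduction}

A graph network that keeps $w$ coordinates for each ordered pair of vertices stores $n^2w$ numbers, and composing its pair states takes about $n^3w$ operations per layer. When these states are cached to answer path queries, $w$ also fixes the size of the cache. A universality theorem that lets $w$ grow with the accuracy leaves both costs undetermined.

In this article, we study these costs for EVT and StrikeTwice \citep{GL}. We ask three questions. Does one choice of depth and state width serve all targets and accuracies? At what rate can depth replace width? Can a deeper encoder make the cache narrow?

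\paragraph{Pair networks and relative universality.}
PPGN and the Edge Transformer match two-dimensional folklore Weisfeiler--Leman ($2$-FWL) refinement \citep{Maron,Muller}, and such separation results yield approximation theorems on compact sets \citep{AL}. The main theorems of \citet{GL} identify the kernels and uniform closures of EVT and StrikeTwice. Their proof simulates $2N^2$ refinement rounds and runs in parallel a family of separating networks obtained by compactness, so it gives no bound on the width. They ask whether the cache can be compressed.

\paragraph{Depth and width of refinement.}
In the worst case, $2$-FWL needs $\Omega(N)$ rounds \citep{Furer}. \citet{DN} proved that $5(N-1)$ rounds suffice, improving the $O(N\log N)$ bound of \citet{LPS}. The closest result on width is due to \citet{HAD}, building on \citet{DG} and \citet{Amir}. On a family of graphs of dimension $m$, a generic PPGN with $T$ layers of width $2m+1$ separates the same graphs as $T$ rounds of $2$-FWL. Unrestricted real features have $m=\Theta(N^2)$, so these results together give depth $O(N)$ and width $O(N^2)$. That approach encodes colors injectively in the states, which in general requires a width of order $m$. Its pointwise MLPs have bounded size, as it concerns separation. Approximation to arbitrary accuracy needs growing MLPs, and we allow them in every layer.

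\paragraph{Lower bounds.}
\citet{Loukas} bounds the product of depth and width for message passing by counting the bits that cross a small cut. In EVT, states are real vectors and every pair interacts with every vertex, so neither bits nor small cuts are available. We use the Borsuk--Ulam theorem, as \citet{Wagstaff} do for Deep Sets, and create a bottleneck with parity gadgets of the kind introduced by \citet{CFI} and \citet{Furer}.

\paragraph{Contributions.}
We treat the input and output feature widths as constants.
\begin{enumerate}
\item \textbf{The depth--width law of EVT.} The least universal depth at width $w$ is $\Theta(N+m/w)$ (Theorem~\ref{thm:evt}). For unrestricted features, the optimal product of depth and width is $\Theta(N^2)$, a factor $N$ below the bounds above. Once $w$ exceeds a fixed multiple of $m+1$, the least depth is the $2$-FWL iteration number up to an additive $3$.
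\item \textbf{A threshold at three occurrences for StrikeTwice.} The same law holds for paths of length at most two. For longer paths, the cache needs width $\Omega(m)$ at every depth, and this width suffices at linear depth with one path layer (Theorem~\ref{thm:st}).
\item \textbf{Refinement that tolerates collisions.} We run $2$-FWL with states too narrow to be injective. We prove that every input suffers few collisions, and that each collision costs at most one round (Proposition~\ref{prop:stable}).
\end{enumerate}

\section{EVT and StrikeTwice at Fixed Depth and Width}
\label{sec:models}

We use the architectures of \citet{GL} without modification.

\paragraph{Graphs and path queries.}
Fix $N\geq1$ and $K\geq2$. A graph $G=(X,Y)$ on $n\leq N$ vertices has features $x_i\in\R^{\din_\cX}$ and $y_{ij}\in\R^{\din_\cY}$ for all $i,j\in[n]$. The space $\mathcal G_{\leq N}$ of graphs is the disjoint union of these Euclidean spaces. A path is any sequence $P\in[n]^k$ with $k\leq K$. Predictions have widths $\dout_\cX$ and $\dout_\cY$. All four widths are positive, and we set
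\[
 \din=\din_\cX+\din_\cY,\qquad \dout=\dout_\cX+\dout_\cY,\qquad w_0=2\din+5\dout+6 .
\]

\paragraph{The EVT encoder.}
An EVT is a stack of layers between two tokenwise affine maps. Each layer performs four steps.
\begin{enumerate}
\item Vertices attend to vertices, and pairs undergo triangular attention. Write $y^\rightarrow_{ij}=y_{ij}$ and $y^\leftarrow_{ij}=y_{ji}$. A triangular head with orientations $o,o'$ returns at $(i,j)$
\[
 \sum_u\operatorname{softmax}_u\!\Bigl(\langle W_Qy^o_{iu},W_Ky^{o'}_{uj}\rangle/\sqrt{d_a}\Bigr)\,\bigl(W_Ly^o_{iu}\odot W_Ry^{o'}_{uj}\bigr).
\]
The increment $\TriAtt(Y)$ is a linear image of the concatenated heads, whose coordinates we call \emph{triangular channels}.
\item One MLP updates $x_i$ from $(x_i,y_{ii})$, and another updates $y_{ij}$ from $(y_{ij},x_i,x_j,\one_{\{i=j\}})$.
\item Vertices attend to the $n^2$ pair states, and pairs attend to the $n$ vertex states.
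\item Step 2 is repeated with new parameters.
\end{enumerate}
Every update is residual and applies LayerNorm or RMSNorm to its inputs. Our results hold for either choice. Each MLP normalizes its whole concatenated input and has one hidden GELU layer.

\paragraph{StrikeTwice.}
A first EVT computes a cache $(\widetilde X,\widetilde Y)$ from $G$ alone. A query $P$ selects the states $\widetilde x_{p_s}$ and $\widetilde y_{p_sp_{s'}}$ for $s,s'\in[k]$. These are tagged with one-hot codes of their positions, and the pair states also with $\one_{\{p_s=p_{s'}\}}$. An affine bridge passes them to a second EVT on the index set $[k]$, the path processor.

\paragraph{Bounded families.}
A network has \emph{width} at most $w$ if its vertex and pair states have at most $w$ coordinates, and each attention has total query width and total value width at most $w$. For $L\geq1$, let $\HE(L,w)$ be the EVTs with at most $L$ layers and width at most $w$. Let $\HS(L,w)$ be the StrikeTwice models of width at most $w$ with at most $L$ encoder layers and one path layer. The hidden widths of the MLPs are unrestricted. They affect neither the size of the cache nor the cubic part of the cost.

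\section{Optimal Depth and Width of EVT and StrikeTwice}
\label{sec:results}

\subsection{Profiles, dimension, and universality}

The $2$-FWL colors are the formal expressions
\[
 c^0_{ij}=(y_{ij},y_{ji},x_i,x_j,\one_{\{i=j\}}),\qquad
 c^{r+1}_{ij}=\bigl(c^r_{ij},\multiset{(c^r_{iu},c^r_{uj}):u\in[n]}\bigr),
\]
and the stable colors are $\cs=c^{2N^2}$. We use two facts from the stabilization and reconstruction lemmas of \citet{GL}. Both hold across all graphs in $\mathcal G_{\leq N}$.
\begin{itemize}
\item[(F1)] For every $r$, the color $c^r_{ij}$ determines $c^r_{ji}$.
\item[(F2)] The color $\cs_{ij}$ determines $n$, $\cs_{ii}$, $\cs_{jj}$, and $\multiset{(\cs_{iu},\cs_{uj}):u\in[n]}$.
\end{itemize}

The \emph{iteration number} $R$ is the least $r$ such that $c^r$ and $c^{r+1}$ induce the same partition of the pairs of each graph in $\mathcal G_{\leq N}$. \citet{Furer} shows that $R=\Omega(N)$. \citet{DN} show that refinement of an $n$-element structure of arity two stabilizes within $5(n-1)$ rounds. Allowing one more round because $c^0_{ij}$ omits $y_{ii}$ and $y_{jj}$, we get $R\leq5N-4$. Thus $R=\Theta(N)$.

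For a compact set $S$ of graphs, $\mathcal C^{\mathrm{eq}}_{\Psi_{\mathrm{EVT}}}(S)$ is the class of continuous predictions whose output at $i$ is a function of $\cs_{ii}$ and whose output at $(i,j)$ is a function of $\cs_{ij}$. For a compact set $S$ of graph--path inputs, $\mathcal C_{\Psi_{\mathrm{ST}}}(S)$ is the class of continuous predictions, indexed by $[k]$ and $[k]^2$, that are functions of the profile
\[
 \Psi_{\mathrm{ST}}(G,P)=\bigl(n,k,(\cs_{p_sp_{s'}})_{s,s'\in[k]}\bigr).
\]
We call such predictions \emph{compatible}. \citet{GL} prove that these two classes are the uniform closures of EVT and StrikeTwice with unbounded depths and widths. In particular, every network is compatible.

\begin{definition}[Dimension and universality]
Write $\dim S\leq m$ if the graphs occurring in $S$ lie in a semialgebraic subset of $\mathcal G_{\leq N}$ of dimension at most $m$. A family of networks is \emph{$m$-universal} if its uniform closure is the whole compatible class on every compact $S$ with $\dim S\leq m$.
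\end{definition}

We let $m$ range from $0$ to $m_N=N^2\din_\cY+N\din_\cX$. An $m_N$-universal family satisfies the closure equality of \citet{GL} on every compact set. Every $m$-universal family also satisfies their kernel equality, as one sees by approximating the indicator of a color or profile on two inputs. For $N\geq24$, the lower bounds involve
\[
 M=\min\bigl\{m+1,\ \din_\cY(\lfloor N/8\rfloor-2)^2\bigr\}=\Theta(m+1).
\]

\subsection{Depth and width of EVT}

\begin{theorem}[Depth--width law of EVT]
\label{thm:evt}\leavevmode
\begin{enumerate}
\item[(a)] For every integer $b\geq1$, the family $\HE(L,w)$ is $m$-universal if
\[
 L\geq R+2\lfloor m/b\rfloor+3,\qquad w\geq7b+w_0 .
\]
\item[(b)] If $N\geq24$ and $\HE(L,w)$ is $m$-universal, then $L\geq R$ and $12Lw\geq M$.
\end{enumerate}
Hence, for every $w\geq w_0+7$, the least $m$-universal depth is $\Theta(N+m/w)$. For arbitrary compact domains, it is $\Theta(N+N^2/w)$.
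\end{theorem}

\begin{proof}[Proof sketch]
Let $\kappa=\lfloor m/b\rfloor$. Each round of refinement is hashed into $b$ generic polynomial channels. A collision imposes $b$ algebraic conditions, so no input suffers more than $\kappa$ collisions during the entire run. A potential function on partitions shows that each collision costs at most one round. In a run of $R+2\kappa$ rounds, the states therefore induce the stable partition at $\kappa+1$ or more times.

At such a time, one more refinement step and one global pooling determine the stable colors. We perform both operations exactly on a rounded copy of the states, using $b$ new grids in each round. Rounding fails on all $b$ grids at no more than $\kappa$ times, so some time succeeds. That time depends on the input, and a partition of unity combines the predictions of all times in a running sum.

For the product bound, we place vectors $v$ and $v'$ at the two ends of a parity gadget whose stable colors determine $\langle v,v'\rangle$. By symmetry, each layer passes at most $12w$ sign-dependent numbers through the middle of the gadget. If $12Lw<M$, the Borsuk--Ulam theorem gives a unit vector $v=v'$ for which all of them vanish. The network then cannot detect a change in the sign of $v'$. Full proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.
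\end{proof}

\begin{remark}[Sparse and geometric graphs]
If pair features vanish outside $O(N)$ pairs, or if the graphs are distance graphs of points in $\R^3$, then $m=O(N)$. On such domains, constant width and linear depth suffice simultaneously.
\end{remark}

\subsection{Depth and width of StrikeTwice}

\begin{theorem}[Depth--width law of StrikeTwice]
\label{thm:st}\leavevmode
\begin{enumerate}
\item[(a)] For every integer $b\geq1$, the family $\HS(L,w)$ is $m$-universal if
\[
 L\geq R+2\lfloor m/b\rfloor+3,\qquad
 w\geq\begin{cases}7b+w_0,&K=2,\\ 7b+2m+w_0,&K\geq3.\end{cases}
\]
\item[(b)] If $N\geq24$ and $\HS(L,w)$ is $m$-universal, then $L\geq R$ and $12Lw\geq M$. If $K\geq3$, then also $2w\geq M$. These bounds hold even with an arbitrary path processor.
\end{enumerate}
Hence, for $K=2$ and $w\geq w_0+7$, the least $m$-universal depth is $\Theta(N+m/w)$. For $K\geq3$, depth $\Theta(N)$ and width $\Theta(m+1)$ are each necessary and together sufficient, with constants independent of $K$.
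\end{theorem}

\begin{proof}[Proof sketch]
For $K=2$, the profile is a function of one pair color, so the encoder can store the answer itself. For $K\geq3$, we accumulate a generic linear projection of the codes produced at all times into $2m+1$ coordinates. The path layer projects the selected array again to $2m+1$ coordinates, which determine the target to the required accuracy.

For the bound on the cache, we choose a path in the same gadget whose first pair color determines $\pm v$ and whose second pair color determines $v$. The target is the sign. If $2w<M$, there is a unit vector $v$ for which the selected states do not depend on this sign. Full proofs are in Appendices~\ref{app:path} and~\ref{app:lower}.
\end{proof}

\begin{remark}[Compressed caches]
The proof of $2w\geq M$ uses only continuity and equivariance of the encoder. For unrestricted features and $K\geq3$, any such pair cache that is universal under ordered selection holds $\Omega(N^4)$ numbers on $N$-vertex graphs. This settles the compression question of \citet{GL} for worst-case approximation through this interface. It does not concern accuracy on a particular task.
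\end{remark}

\begin{remark}[Number of cubic operations]
For $b=1$, each of our encoders uses two triangular channels per layer after setup, and $O(N+m)$ in total. This includes the case $K\geq3$. Conversely, a total of $C$ channels requires $C\geq R$, and $12C\geq M$ by Proposition~\ref{prop:product}. The optimal total is thus $\Theta(N+m)$, whereas $R$ layers of width $2m+1$ use $\Theta(N(m+1))$.
\end{remark}

\section{Conclusion and Open Questions}

EVT and StrikeTwice reach their full approximation classes at a depth and a state width that do not depend on the target or the accuracy. In the encoder, depth replaces width at the rate $Lw=\Theta(m)$ once $L$ is a sufficiently large multiple of $N$. In the cache, this exchange is impossible as soon as a query has three occurrences.

Our constructions use large weights and very precise states, and they say nothing about training. Two questions remain. What are the leading constants, for instance between $m/2$ and $2m$ for the cache when $m=o(N^2)$? How narrow can the cache be if the reader sees all pairs $(p_s,u)$ with $u\in[n]$?

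\appendix
\numberwithin{theorem}{section}

\section{Detailed Analysis of the Upper Bounds}
\label{app:upper}

Fix $b\geq1$ and a compact set $S_0$ of graphs, contained in a semialgebraic set $Z$ of dimension at most $m$. Put
\[
 \kappa=\lfloor m/b\rfloor,\qquad T=R+2\kappa .
\]
Let $\Omega$ be the compact set of rooted inputs $\omega=(G;i,j)$ with $G\in S_0$.

We measure the distance between two vectors in the maximum norm, truncated at $1$. For tuples, we take the largest distance between components. For multisets of equal size, we take the minimum over bijections of the largest distance between matched elements. Multisets of different sizes are at distance $1$. Colors of a given depth then form a metric space, and $\cs$ is continuous on $\Omega$.

We use the standard facts that semialgebraic maps do not increase dimension, and that a semialgebraic set has the dimension of its Zariski closure \citep[Section~2.8]{BCR}.

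\subsection{Refinement with collisions}

Any $m+1$ feature coordinates satisfy a nonzero polynomial relation on each size component of $Z$. Let $\mathbb K\subset\R$ be the countable field generated by the coefficients of these finitely many relations. For every $G\in Z$, the field $\mathbb K(G)$ generated by its features has transcendence degree at most $m$ over $\mathbb K$.

Let $a_{ij}=(c^0_{ij},n)\in\R^{2\din+2}$ and $z^0_{ij}=(a_{ij},0)\in\R^{2\din+2+b}$. For $0\leq t<T$, define
\begin{equation}
\label{eq:hash}
 g^t_{ij}=\Bigl(\sum_u\varphi^t_\ell(z^t_{iu})\,\psi^t_\ell(z^t_{uj})\Bigr)_{\ell\in[b]},\qquad
 z^{t+1}_{ij}=\Bigl(a_{ij},\bigl(\rho^t_\ell(z^t_{ij},g^t_{ij})\bigr)_{\ell\in[b]}\Bigr).
\end{equation}
Here $\varphi^t_\ell,\psi^t_\ell,\rho^t_\ell$ are real polynomials containing all monomials of degree at most $N^2$, and their coefficients are jointly algebraically independent over $\mathbb K$. Generic parameters play a similar role in \citet{DG}, where they rule out all collisions. Note that polynomials of this degree can take arbitrary values at any $N^2$ distinct points.

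Fix $G\in Z$. For partitions of $[n]^2$, write $\cQ\preceq\cQ'$ if $\cQ$ refines $\cQ'$, write $\cQ\vee\cQ'$ for the finest common coarsening, and write $|\cQ|$ for the number of classes. Let $W\cQ$ be the result of one refinement round applied to $\cQ$. The operator $W$ is monotone and $W\cQ\preceq\cQ$. Let $\cP_r$, $\cZ_t$, and $\widehat\cZ_t$ be the partitions induced by $c^r$, $z^t$, and $(z^t,g^t)$. Then $\cP_{r+1}=W\cP_r$, $\cZ_0=\cP_0$, and
\[
 W\cZ_t\preceq\widehat\cZ_t\preceq\cZ_t,\qquad \widehat\cZ_t\preceq\cZ_{t+1}\preceq\cP_0 .
\]
Since $W\cP_R=\cP_R$, induction gives $\cP_R\preceq\cZ_t$ for all $t$.

A round can fail in two ways. The sums $g^t$ may miss a split, and the compression $\rho^t$ may merge classes. We define the number of \emph{collisions} in round $t$ as
\[
 \mu_t=\one_{\{\widehat\cZ_t\neq W\cZ_t\}}+|\widehat\cZ_t|-|\cZ_{t+1}| .
\]

\begin{lemma}[Collision budget]
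\label{lem:budget}
For every $G\in Z$, we have $\sum_{t<T}\mu_t\leq\kappa$.
\end{lemma}
\begin{proof}
Adjoin the coefficients to $\mathbb K(G)$ in blocks, in order of increasing $t$. In round $t$, first adjoin the $b$ blocks $(\varphi^t_\ell,\psi^t_\ell)$ and then the $b$ blocks $\rho^t_\ell$. The \emph{deficit} of a block is its size minus the increase in transcendence degree that it causes. Deficits are nonnegative. The final field has transcendence degree over $\mathbb K$ at least the total number of coefficients, and the initial field has degree at most $m$. Hence the deficits sum to at most $m$.

Suppose $\widehat\cZ_t\neq W\cZ_t$. Then two pairs have equal values of $g^t$ but different multisets $\multiset{(z^t_{iu},z^t_{uj}):u}$. Let $\nu(z,z')$ be the difference of their multiplicities. For each $\ell$,
\[
 \sum_{z,z'}\nu(z,z')\,\varphi^t_\ell(z)\,\psi^t_\ell(z')=0 .
\]
This is a polynomial relation for the block $(\varphi^t_\ell,\psi^t_\ell)$ over the preceding field, which contains the entries of $z^t$. It is not the zero relation: if $\nu(z,z')\neq0$, it fails for polynomials that interpolate the indicators of $z$ and $z'$. Each of these $b$ blocks thus has deficit at least one.

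Next, a class of $\cZ_{t+1}$ made of $j$ classes of $\widehat\cZ_t$ forces $\rho^t_\ell$ to take equal values at $j$ distinct points $(z^t,g^t)$. Evaluations at distinct points are linearly independent, by interpolation. So the block $\rho^t_\ell$ satisfies $|\widehat\cZ_t|-|\cZ_{t+1}|$ independent linear equations over the preceding field, and its deficit is at least this number. Summing over all blocks gives $b\sum_t\mu_t\leq m$.
\end{proof}

A merge can destroy a distinction that was made in the first round, so one might expect it to force a restart. The next proof shows that it costs only one round. Call $t\in\{0,\ldots,T\}$ \emph{stable for $G$} if $\cZ_t=\cP_R$.

\begin{proposition}[Each collision costs one round]
\label{prop:stable}
At most $R+\sum_t\mu_t$ times are not stable for $G$. In particular, every $G\in Z$ has at least $\kappa+1$ stable times.
\end{proposition}
\begin{proof}
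For $\cQ\preceq\cP_0$, define
\[
 \Phi(\cQ)=\min_{0\leq r\leq R}\bigl(R-r+|\cP_r|-|\cQ\vee\cP_r|\bigr).
\]
Taking $r=0$ shows that $0\leq\Phi\leq R$, and $\Phi(\cQ)=0$ exactly when $\cQ\preceq\cP_R$. Refining $\cQ$ does not increase $\Phi$. Merging two classes of $\cQ$ lowers each $|\cQ\vee\cP_r|$ by at most one, so it increases $\Phi$ by at most one.

We claim that $\Phi(W\cQ)\leq\Phi(\cQ)-1$ when $\Phi(\cQ)>0$. Let $r$ attain the minimum and put $\mathcal J=\cQ\vee\cP_r$. If $\mathcal J=\cP_r$, then $\cQ\preceq\cP_r$ and $r<R$. Hence $W\cQ\preceq\cP_{r+1}$, and the index $r+1$ proves the claim.

Otherwise, $\mathcal J$ refines $\cP_0$ but not $\cP_r$. Let $r'\in[r]$ be least such that $\mathcal J\not\preceq\cP_{r'}$. From $\cQ\preceq\mathcal J\preceq\cP_{r'-1}$ we get $W\cQ\preceq\cP_{r'}$. Thus $W\cQ\vee\cP_r$ refines both $\mathcal J$ and $\cP_{r'}$, and so it is strictly finer than $\mathcal J$. The index $r$ proves the claim.

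These properties give
\[
 \Phi(\cZ_{t+1})\leq\Phi(\cZ_t)-\one_{\{\Phi(\cZ_t)>0\}}+\mu_t .
\]
Summing over $t<T$, we obtain $\#\{t<T:\Phi(\cZ_t)>0\}+\Phi(\cZ_T)\leq R+\sum_t\mu_t$. Since $\cP_R\preceq\cZ_t$, a time is stable exactly when $\Phi(\cZ_t)=0$. This proves the first statement. By Lemma~\ref{lem:budget}, at least $T+1-R-\kappa=\kappa+1$ times are stable.
\end{proof}

\subsection{Reading colors at a stable time}

At a stable time, the states separate the color classes within one graph. A state need not determine its color across graphs. For this we use the \emph{certificate}
\[
 \Sigma_t(G;i,j)=\Bigl(z^t_{ij},\ \multiset{\,(z^t_{i'j'},\multiset{(z^t_{i'u},z^t_{uj'}):u\in[n]}):i',j'\in[n]\,}\Bigr).
\]

\begin{lemma}[Certificates determine colors]
\label{lem:certificate}
Let $\omega,\omega'\in\Omega$, and let $t$ be stable for the graph of $\omega$. If $\Sigma_t(\omega)=\Sigma_t(\omega')$, then $\cs(\omega)=\cs(\omega')$.
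\end{lemma}
\begin{proof}
In the first graph, $W\cZ_t=\cZ_t$, so the multiset $\multiset{(z^t_{iu},z^t_{uj}):u}$ is a function of $z^t_{ij}$. The second graph has the same couples of a state and a multiset, so the same function works there. The state also contains $c^0$. By induction on $r$, one function of $z^t$ gives $c^r$ in both graphs. The two roots have equal states, hence equal colors.
\end{proof}

We now compute rounded certificates with few channels. Shifted grids of which every point misses only a few are a classical device in Kolmogorov superposition \citep{Ostrand}. The rounded values never enter \eqref{eq:hash}, so we can choose the grids after the states.

Given scalar maps $\bar\varphi^t_\ell,\bar\psi^t_\ell,\beta^t_\ell,\gamma^t_\ell$ for $0\leq t\leq T$ and $\ell\in[b]$, define the \emph{code} $\chi_t$ by
\begin{align*}
 \bar g^t_{\ell,ij}&=\sum_u\bar\varphi^t_\ell(z^t_{iu})\,\bar\psi^t_\ell(z^t_{uj}),\\
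 \chi_t(G;i,j)&=\Bigl(z^t_{ij},\ \Bigl(\sum_{i',j'}\beta^t_\ell(z^t_{i'j'}),\ \sum_{i',j'}\gamma^t_\ell(z^t_{i'j'},\bar g^t_{\ell,i'j'})\Bigr)_{\ell\in[b]}\Bigr).
\end{align*}

\begin{proposition}[Some code locates the color]
\label{prop:codes}
For every $\zeta>0$, these maps can be chosen continuous and semialgebraic so that each $\omega\in\Omega$ has a time $t$ with
\[
 \omega'\in\Omega,\ \ \chi_t(\omega')=\chi_t(\omega)\quad\Longrightarrow\quad\dist(\cs(\omega),\cs(\omega'))<\zeta .
\]
\end{proposition}
\begin{proof}
\textbf{The mesh.} Let $D\subseteq\Omega^2$ be the compact set of couples whose colors are at distance at least $\zeta$. Put
\[
 \Delta_t(\omega)=\min\{\dist(\Sigma_t(\omega),\Sigma_t(\omega')):(\omega,\omega')\in D\},
\]
with value $1$ if the set is empty. The function $\Delta_t$ is lower semicontinuous because $D$ is compact. It is positive at stable times by Lemma~\ref{lem:certificate}. The $(\kappa+1)$-th largest of $\Delta_0,\ldots,\Delta_T$ is therefore lower semicontinuous, and positive on $\Omega$ by Proposition~\ref{prop:stable}. It attains a positive minimum. Hence there is a rational $\delta\in(0,1)$ such that each $\omega$ has at least $\kappa+1$ times with $\Delta_t(\omega)>\delta$.

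\textbf{The shifts.} Let $\mathbb K'$ be generated over $\mathbb K$ by the coefficients in \eqref{eq:hash}. Choose reals $\theta_{t\ell}$ algebraically independent over $\mathbb K'$. Let $\eta_{t\ell}(G)$ be the least distance from a coordinate of a state $z^t_{ij}$ to the grid $\theta_{t\ell}+\delta\mathbb Z$. If $\eta_{t\ell}(G)=0$, then $\theta_{t\ell}\in\mathbb K'(G)$. This field has transcendence degree at most $m$ over $\mathbb K'$, so at most $m$ of the numbers $\eta_{t\ell}(G)$ vanish.

Thus $\max_\ell\eta_{t\ell}(G)$ vanishes for at most $\kappa$ times $t$. The $(\kappa+1)$-th smallest of these maxima is continuous and positive on $S_0$, so it is at least some $\eta\in(0,\delta/2)$. Combining this with the choice of $\delta$, each $\omega=(G;i,j)$ has indices $t,\ell$ such that
\begin{equation}
\label{eq:good}
 \Delta_t(\omega)>\delta,\qquad \eta_{t\ell}(G)\geq\eta .
\end{equation}

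\textbf{The codes.} Fix $t,\ell$ and omit them from the notation. The points whose coordinates are all at distance at least $\eta$ from the grid form disjoint closed cubes of diameter less than $\delta$. Let $Q_0,\ldots,Q_{J-1}$ be a nonempty finite list of these cubes that includes all those meeting the compact set $z^t(\Omega)$. Let $\beta$ be the distance to their union, and put $B=N^2+1$.

On $Q_\iota$, set $\bar\varphi=B^{J\iota}$ and $\bar\psi=B^\iota$. If all states of a graph lie in the cubes, then $\bar g_{ij}$ is a nonnegative integer below $B^{J^2}$. Its base-$B$ digit in position $J\iota+\iota'$ counts the vertices $u$ with $z^t_{iu}\in Q_\iota$ and $z^t_{uj}\in Q_{\iota'}$. Let $\gamma$ take distinct powers of $B$ on the sets $Q_\iota\times\{j\}$, for integers $0\leq j<B^{J^2}$. Constants prescribed on finitely many disjoint boxes have continuous piecewise linear extensions, which completes the definition.

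Let $t,\ell$ satisfy \eqref{eq:good} for $\omega$, and suppose $\chi_t(\omega')=\chi_t(\omega)$. The sum of $\beta$ vanishes for $\omega$ and hence for $\omega'$, so all states of both graphs lie in the cubes. The sum of $\gamma$ then determines the multiset of couples $(\text{cube of }z^t_{i'j'},\,\bar g_{i'j'})$. The two certificates therefore coincide once each state is replaced by its cube. Their distance is less than $\delta<\Delta_t(\omega)$, so $(\omega,\omega')\notin D$.
\end{proof}

\begin{lemma}[Additive readout]
\label{lem:readout}
Let $\Xi$ be a compact metric space, and let $F:\Xi\to\R^e$ and vector-valued maps $\chi_0,\ldots,\chi_T$ be continuous. Suppose each $\omega\in\Xi$ has an index $t(\omega)$ such that $\chi_{t(\omega)}(\omega')=\chi_{t(\omega)}(\omega)$ implies $\|F(\omega')-F(\omega)\|<\varepsilon$. Then there are continuous maps $A_t$ with values in $\R^{e+1}$ and a continuous map $h$ such that
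\[
 \Bigl\|F-h\Bigl(\sum_tA_t\circ\chi_t\Bigr)\Bigr\|<\varepsilon\quad\text{on }\Xi .
\]
\end{lemma}
\begin{proof}
The image under $\chi_{t(\omega)}$ of $\{\omega':\|F(\omega')-F(\omega)\|\geq\varepsilon\}$ is compact and misses $\chi_{t(\omega)}(\omega)$. Choose a continuous $\lambda_\omega\geq0$ that vanishes on this image and is positive at that point. Finitely many of the open sets $\{\lambda_\omega\circ\chi_{t(\omega)}>0\}$ cover $\Xi$, say those with $\omega\in\Xi_0$. Put
\[
 A_t=\sum_{\omega\in\Xi_0:\ t(\omega)=t}\lambda_\omega\cdot(1,F(\omega)).
\]
The first coordinate of $\sum_tA_t\circ\chi_t$ has a positive minimum $\lambda_0$ on $\Xi$. Take $h(\lambda,y)=y/\max\{\lambda,\lambda_0\}$. At each $\omega'$, the output is a convex combination of values $F(\omega)$ within $\varepsilon$ of $F(\omega')$.
\end{proof}

\subsection{Realization by a normalized EVT}

An \emph{auxiliary network} follows Section~\ref{sec:models} without normalization and with arbitrary continuous maps in place of MLPs. Its pointwise steps can cancel the residual term and so overwrite any coordinate. By the Tietze theorem, it suffices to define them continuously on the compact set of values that occur. An attention is disabled by a zero output map, and it computes a mean when its queries are zero.

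The next lemma is the anchor construction of \citet{GL}, with the width accounted for.

\begin{lemma}[Normalization costs three coordinates]
\label{lem:norm}
On a compact domain, an auxiliary EVT or StrikeTwice network of width $w$ is a uniform limit of normalized GELU networks with the same depths and heads and width at most $w+3$.
\end{lemma}
\begin{proof}
Use the affine input map, and the bridge if present, to append $(0,\lambda,-\lambda)$ to every state. Give all residual updates zero output on these coordinates. Each normalization then acts on a vector of some length $p$, made of an auxiliary input $z$ and $j\in\{1,2,3\}$ copies of this triple. Its mean square is $(2j\lambda^2+\|z\|^2)/p$ and its mean is $\one^\top z/p$.

Take unit gains and zero shifts, and let $\epsilon_0$ be the stabilizer of the normalization. Subtract a normalized zero coordinate from the normalized coordinates of $z$, and multiply by $(2j\lambda^2/p+\epsilon_0)^{1/2}$. For both normalizations, this linear map returns $(1+O(\lambda^{-2}))z$, uniformly on bounded sets. Absorb it into the following projection.

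Finally, replace each continuous increment by a GELU MLP that approximates it on a compact neighborhood of its reachable inputs. This is possible by the universal approximation theorem for continuous nonpolynomial activations \citep{Leshno}. All auxiliary steps are uniformly continuous on compact sets. By induction over the finitely many steps, the states converge uniformly as $\lambda\to\infty$ and the MLP errors tend to zero.
\end{proof}

As in deep narrow networks \citep{KL}, we reserve a few coordinates for a running sum.

\begin{lemma}[One layer per round]
\label{lem:layers}
Let $A_0,\ldots,A_T$ be continuous with values in $\R^e$, and let $h:\R^e\to\R^{e'}$ be continuous with $e'\leq e$. An auxiliary EVT of depth $T+3$ and width $2\din+2+7b+e$ computes $h(\sum_tA_t\circ\chi_t)$ at every pair, and its value for $(i,i)$ at vertex $i$. After the second layer, it uses $2b$ triangular channels per layer.
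\end{lemma}
\begin{proof}
A pair state holds $z^t$, the running sum, and three registers of width $2b$, called left, right, and product. A vertex state holds its input, one register of width $2b$, and its output.

The first layer writes $x_i,x_j,\one_{\{i=j\}}$ and a constant $1$ into each pair. In the second layer, we use the reverse-copy head of \citet{GL}. It has orientations $(\leftarrow,\rightarrow)$ and returns
\[
 \frac1n\sum_u(y_{ui},1)\,\one_{\{u=j\}}=\frac1n(y_{ji},1),
\]
where $y$ denotes the raw features. The pointwise steps then form $z^0$.

On entering layer $t+3$, the left register holds $n\cdot(\varphi^t_\ell(z^t),\bar\varphi^t_\ell(z^t))_\ell$ and the right register holds $(\psi^t_\ell(z^t),\bar\psi^t_\ell(z^t))_\ell$. The product and vertex registers are zero. The preceding pointwise step arranges this, with $\varphi^T=\psi^T=0$. The four steps of the layer act as follows.
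\begin{enumerate}
\item One uniform triangular head writes $(g^t,\bar g^t)$ into the product register.
\item The pair map overwrites the left register with $n^2\cdot(\beta^t_\ell(z^t),\gamma^t_\ell(z^t,\bar g^t_\ell))_\ell$.
\item One uniform pair-to-vertex head writes the mean of this register into each vertex register.
\item The pair map reads $x_i$, so it now sees $\chi_t$ and $g^t$. It adds $A_t(\chi_t)$ to the running sum. If $t<T$, it forms $z^{t+1}$, and both maps prepare the registers. If $t=T$, it applies $h$.
\end{enumerate}
In the last step, the vertex map at $i$ has the same information as the pair map at $(i,i)$, so it can compute the same output.
\end{proof}

\begin{proposition}[Rooted approximation]
\label{prop:rooted}
Let $F:\Omega\to\R^e$ be continuous and a function of $\cs$. Auxiliary EVTs of depth $T+3$ and width $2\din+3+7b+e$ approximate $F$ uniformly at the pairs, and its diagonal at the vertices.
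\end{proposition}
\begin{proof}
Fix $\varepsilon>0$. On the compact set of couples with $\|F(\omega)-F(\omega')\|\geq\varepsilon$, the distance between colors is continuous and positive. It is thus at least some $\zeta>0$. Proposition~\ref{prop:codes} with this $\zeta$ gives the hypothesis of Lemma~\ref{lem:readout}, and Lemma~\ref{lem:layers} realizes the resulting readout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:evt}(a)]
Given a compatible $f=(f_\cX,f_\cY)$ on $S=S_0$, apply Proposition~\ref{prop:rooted} to
\[
 F(G;i,j)=\bigl(f_\cY(G)_{ij},\ \one_{\{i=j\}}f_\cX(G)_i\bigr)\in\R^{\dout}.
\]
The affine output map selects the appropriate block in each stream. Lemma~\ref{lem:norm} gives normalized approximants of depth $T+3$ and width $7b+2\din+\dout+6\leq7b+w_0$.
\end{proof}

\subsection{Passing through the cache}
\label{app:path}

Let $S$ be a compact set of graph--path inputs with $\dim S\leq m$, and let $S_0$ be the set of its graphs. Fix a compatible target $f$ and $\varepsilon>0$.

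\paragraph{One path layer.}
Suppose the cache contains vectors $E_{ij}\in\R^e$, and let $\Lambda_{ss'}$ be linear maps of $\R^e$. Set
\[
 H(G,P)=\Bigl(k,\ \sum_{s,s'\in[k]}\Lambda_{ss'}E_{p_sp_{s'}}\Bigr).
\]
One auxiliary path layer of width $\max\{e+3,\dout\}$ computes any prediction that is a continuous function of $H$. Indeed, the bridge keeps $E$ and converts the one-hot codes to the scalars $s,s'$. The first pair map replaces $E$ by $(\Lambda_{ss'}E,\one_{\{s=s'\}})$. Uniform pair-to-vertex attention sends the mean of these vectors to every vertex. Its last coordinate is $1/k$, so it determines $H$. The last pointwise step sees $H$ and the positions, and writes the prediction.

\paragraph{Generic projections.}
If $V\subseteq\R^p$ is semialgebraic of dimension at most $m$, some linear map $\Lambda:\R^p\to\R^{2m+1}$ is injective on $V$ \citep[see][]{DG}. To see this, note that the triples $(\Lambda,y,y')$ with distinct $y,y'\in V$ and $\Lambda(y-y')=0$ form a set of dimension at most $2m+(2m+1)(p-1)<(2m+1)p$. Its projection therefore misses some $\Lambda$.

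\begin{proof}[Proof of Theorem~\ref{thm:st}(a)]
\textbf{Two occurrences.} By (F2), $f$ is a function $f_1$ of $\cs_{p_1p_1}$ on paths of length one, and a function $f_2$ of $\cs_{p_1p_2}$ on paths of length two. Both are continuous on compact sets of colors, because a continuous surjection from a compact space to a metric space is a quotient map. Extend them to all colors by the Tietze theorem.

Proposition~\ref{prop:rooted} gives a cache $E$ that approximates $(f_1(\cs),f_2(\cs))\in\R^e$, where $e\leq5\dout$. Let $\Lambda_{11}$ keep the first block, let $\Lambda_{12}$ keep the second, and let the other maps be zero. The path layer outputs the $k$-th block. After Lemma~\ref{lem:norm}, both stages have width at most $7b+w_0$.

\textbf{Three or more occurrences.} By compactness, there is $\zeta>0$ with the following property. If two inputs in $S$ have the same length and their selected colors are entrywise at distance less than $\zeta$, then their targets differ by less than $\varepsilon$. Take the codes of Proposition~\ref{prop:codes} for this $\zeta$.

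The map $(\chi_0,\ldots,\chi_T)$ is semialgebraic, so its image over all rooted graphs of $Z$ has dimension at most $m$. Compose it with a linear map to $\R^{2m+1}$ that is injective on this image. The result has the form $E=\sum_tA_t\circ\chi_t$ with linear $A_t$, so Lemma~\ref{lem:layers} computes it. Equal values of $E$ on $\Omega$ give equal codes at all times, and hence colors at distance less than $\zeta$.

Pad the selected arrays $(E_{p_sp_{s'}})_{s,s'}$ with zeros to size $K\times K$. There are finitely many paths, so these arrays also lie in a semialgebraic set of dimension at most $m$. Choose $(\Lambda_{ss'})$ to define a linear map that is injective on this set. Then $H$ determines $k$ and the selected array, so inputs with equal $H$ have targets within $\varepsilon$.

For each length, Lemma~\ref{lem:readout} with the single code $H$ approximates $f$ within $\varepsilon$ by a continuous function of $H$. The path layer computes this function. After Lemma~\ref{lem:norm}, both stages have width at most $7b+2m+w_0$.
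\end{proof}

\section{Sharpness of the Bounds}
\label{app:lower}

Propositions~\ref{prop:depth}, \ref{prop:product}, and~\ref{prop:cache} prove part (b) of both theorems. For StrikeTwice, each exhibits two inputs with identical tagged selections, so the choice of path processor is irrelevant.

\subsection{A lower bound on depth}

\begin{proposition}
\label{prop:depth}
If $1\leq L<R$, then neither EVT nor StrikeTwice with at most $L$ encoder layers is $0$-universal, at any width.
\end{proposition}
\begin{proof}
Choose a graph with two pairs $(i,j)$ and $(i',j')$ that have equal $c^L$ and different $c^{L+1}$, and work within this graph. By (F1), $c^{r+1}_{ij}$ determines the multiset of $(c^r_{iu},c^r_{ui},c^r_{uj},c^r_{ju})$ over $u$. It therefore determines $c^{r+1}_{ii}$ and $c^{r+1}_{jj}$.

In each ordinary attention, all receivers read the same keys and values. Within the graph, its output is thus a function of the receiving state. By induction, after $r$ layers the pair states are functions of $c^r_{ij}$ and the vertex states are functions of $c^r_{ii}$. Hence the two pairs receive equal outputs, and the paths $(i,j)$ and $(i',j')$ have identical tagged selections. Their stable colors differ.
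\end{proof}

\subsection{A parity gadget with real features}

Let $N\geq24$ and $q=\lfloor N/8\rfloor-2$. The gadget has two \emph{sides}, $A$ and $B$, and four \emph{levels}, $0$ to $3$. Its vertices are grouped into \emph{fibers}, each with a \emph{scope} $I\subseteq\{0,1,2\}$. Here $\alpha$ ranges over $[q]$.
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
Level & $0$ & $1$ & $2$ & $3$\\
\midrule
Fibers & $A_{0,\alpha},\ B_{0,\alpha}$ & $A_1,\ B_1$ & $A_2,\ B_2$ & $A_{3,\alpha},\ B_{3,\alpha}$\\
Scope & $\{0\}$ & $\{0,1\}$ & $\{1,2\}$ & $\{2\}$\\
\bottomrule
\end{tabular}
\end{center}
A fiber with scope $I$ has one vertex $i$ for each sign vector $\xi(i)\in\{\pm1\}^I$. There are $8q+16\leq N$ vertices. The vertex feature is a label that identifies the fiber. If the scopes of $i$ and $j$ both contain $r$, put $\sigma_r(i,j)=\xi_r(i)\xi_r(j)$.

Let $\mathbf e$ be the first basis vector of $\R^{\din_\cY}$. For $v,v'\in(\R^{\din_\cY})^{q\times q}$, the graph $G(v,v')$ has the symmetric pair features
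\[
 y_{ij}=\begin{cases}
 \sigma_r\,\mathbf e&\text{between levels $r$ and $r+1$ on the same side},\\
 \sigma_{r-1}\sigma_r\,\mathbf e&\text{between $A_r$ and $B_r$, for $r=1,2$},\\
 \sigma_0\,v_{\alpha\alpha'}&\text{between $A_{0,\alpha}$ and $B_{0,\alpha'}$},\\
 \sigma_2\,v'_{\alpha\alpha'}&\text{between $A_{3,\alpha}$ and $B_{3,\alpha'}$},\\
 0&\text{otherwise.}
 \end{cases}
\]
Let $\mathbb S$ be the unit sphere of an $M$-dimensional subspace of $(\R^{\din_\cY})^{q\times q}$. It has dimension $M-1\leq m$. By the Borsuk--Ulam theorem, every continuous odd map from $\mathbb S$ to a vector space of dimension less than $M$ has a zero.

\paragraph{Symmetries.}
Negating coordinate $r$ in every vertex that has it is an automorphism. Two pairs with the same ordered fibers and the same signs $\sigma_r$ are related by a product of these automorphisms. Hence every state array of an equivariant network on $G(v,v')$ is \emph{homogeneous}: a vertex state depends only on the fiber, and a pair state only on the two fibers and the signs $\sigma_r$.

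Let $\tau$ negate the sign vectors on side $B$ and fix side $A$. It negates the signs $\sigma_r$ of pairs on opposite sides and preserves all others. Therefore $\tau$ is an isomorphism from $G(v,v')$ to $G(-v,-v')$. In a homogeneous array, $y_{\tau i,\tau j}=y_{ij}$ whenever $i$ and $j$ are on the same side or have disjoint scopes.

\begin{lemma}[What the colors determine]
\label{lem:gadget}
Across the graphs $G(v,v')$, the color $\cs_{ij}$ determines $\sigma_0(i,j)v$ for $(i,j)\in A_1\times B_{0,1}$, and it determines $\sigma_1(i,j)v$ for $(i,j)\in A_1\times B_2$. Every stable color determines $\langle v,v'\rangle$.
\end{lemma}
\begin{proof}
Call a matrix \emph{readable} if its entries are a fixed function of the stable colors. The all-ones matrix is readable, as is each input channel restricted to a block of two fibers. Readable matrices are closed under linear combinations and entrywise products, and under matrix products by (F2).

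We have $\sigma_r(i,u)\sigma_r(u,j)=\sigma_r(i,j)$. So multiplying a block with entries $\lambda\sigma_r$ by an input block with entries $\sigma_r$, and dividing by the size of the shared fiber, moves one endpoint between levels $r$ and $r+1$. The entries remain $\lambda\sigma_r$.

Let $\lambda$ and $\lambda'$ be corresponding coordinates of $v_{\alpha\alpha'}$ and $v'_{\alpha\alpha'}$. Start with $\lambda\sigma_0$ on $A_{0,\alpha}\times B_{0,\alpha'}$. Move it to $A_1\times B_1$, and from there to $A_1\times B_{0,1}$. On $A_1\times B_1$, an entrywise product with $\sigma_0\sigma_1$ gives $\lambda\sigma_1$, which moves to $A_1\times B_2$. This proves the first two claims.

Move on to $A_2\times B_2$, multiply entrywise by $\sigma_1\sigma_2$, and move to $A_{3,\alpha}\times B_{3,\alpha'}$. An entrywise product with $\lambda'\sigma_2$ gives the constant block $\lambda\lambda'$. Multiplying on both sides by the all-ones matrix gives $4\lambda\lambda'$ at every pair. It remains to sum over all coordinates.
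\end{proof}

\subsection{A lower bound on the product of depth and width}

Call levels $0,1$ \emph{left} and levels $2,3$ \emph{right}. For a pair array $Y$, define
\[
 y^\sharp_{ij}=\begin{cases}y_{\tau i,\tau j}&\text{if $i$ and $j$ are both right},\\ y_{ij}&\text{otherwise.}\end{cases}
\]
This operation turns the input of $G(v,v')$ into that of $G(v,-v')$. A homogeneous array is \emph{even} if $y_{\tau i,\tau j}=y_{ij}$ whenever $i$ and $j$ both lie in levels $1$ or $2$. The input arrays are even.

\begin{lemma}[Cutting the gadget]
\label{lem:cut}
If $Y$ is even, then $\TriAtt(Y^\sharp)=\TriAtt(Y)^\sharp$.
\end{lemma}
\begin{proof}
For any heads and normalization, $\TriAtt(Y)_{ij}$ is a function of the multiset over $u$ of the tuples $Y[i,u,j]=(y_{iu},y_{ui},y_{uj},y_{ju})$. We distinguish three cases.

If $i$ and $j$ are left, then $Y^\sharp[i,u,j]=Y[i,u,j]$ for every $u$.

If $i$ and $j$ are right, then $Y^\sharp[i,u,j]=Y[\tau i,\tau u,\tau j]$ for every $u$. For right $u$, this is the definition. For left $u$, note that a left vertex and a right vertex either have disjoint scopes or lie in levels $1$ and $2$. In both situations, $\tau$ preserves their pair states.

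Finally, let $i$ be left and $j$ right, the reverse case being symmetric. Suppose $u$ is right, lies on the side opposite to $j$, and at least one of $u,j$ is in level $3$. Then let $u^*$ be $u$ with coordinate $2$ negated. The scopes of $u$ and $j$ meet in $\{2\}$, so $(u^*,j)$ has the same sign as $(\tau u,\tau j)$. The scope of $i$ omits $2$, so $(i,u^*)$ has the same signs as $(i,u)$. Homogeneity gives
\[
 Y^\sharp[i,u,j]=Y[i,u^*,j].
\]
For every other $u$, this equality holds with $u^*=u$. Indeed, either $u$ is left, or $u$ and $j$ are on the same side, or both are in level $2$ and evenness applies. Since $u\mapsto u^*$ is a permutation, the two multisets agree.
\end{proof}

\begin{proposition}
\label{prop:product}
Let $a_l$ be the smaller of the pair width and the number of triangular channels in layer $l$ of an EVT. If $12\sum_la_l<M$, there is $v\in\mathbb S$ such that $G(v,v)$ and $G(v,-v)$ have the same final vertex states and diagonal pair states. Consequently, $m$-universality of EVT or StrikeTwice requires $12Lw\geq M$.
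\end{proposition}
\begin{proof}
Let $U^l(v)$ be the triangular increment in layer $l$ on input $G(v,v)$. Its entries lie in a fixed subspace of dimension at most $a_l$. Equivariance gives $U^l_{ij}(-v)=U^l_{\tau i,\tau j}(v)$.

Classify the pairs on opposite sides within levels $1$ and $2$ by their ordered fibers and signs. Four ordered fiber pairs lie within one level and carry two signs. Four join the two levels and carry one sign. This gives $4\cdot4+4\cdot2=24$ classes, which $\tau$ matches into $12$ couples. Choose one pair $(i,j)$ from each couple. The map
\[
 v\longmapsto\bigl(U^l_{ij}(v)-U^l_{\tau i,\tau j}(v)\bigr)_{l,(i,j)}
\]
is continuous and odd, with values in a space of dimension at most $12\sum_la_l<M$. It vanishes at some $v\in\mathbb S$. For this $v$, every triangular increment is even.

Every other pair update is a function of $y_{ij}$, $x_i$, $x_j$, $\one_{\{i=j\}}$, and the multiset of vertex states. Since $\tau$ preserves fibers, these updates preserve evenness and commute with $\sharp$. Hence all pair arrays in the run on $G(v,v)$ are even. The vertex updates are unaffected by $\sharp$, which preserves the diagonal states and the multiset of pair states.

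By Lemma~\ref{lem:cut} and induction, whenever the run on $G(v,v)$ has states $(X,Y)$, the run on $G(v,-v)$ has states $(X,Y^\sharp)$. This proves the first statement.

The compact domain $\{G(v,\pm v):v\in\mathbb S\}$ has dimension at most $m$. By Lemma~\ref{lem:gadget}, the target with $\langle v,v'\rangle=\pm1$ in the first vertex coordinate and zero elsewhere is compatible. If $12Lw<M$, every network in $\HE(L,w)$ has uniform error at least $1$ on it. The same holds for StrikeTwice with a fixed path of length one.
\end{proof}

\subsection{A lower bound on the width of the cache}

\begin{proposition}
\label{prop:cache}
Let $K\geq3$ and $2w<M$. There are a compact domain of dimension at most $m$ and a compatible target with the following property. Every continuous equivariant encoder with cached pair width $w$, followed by ordered selection and any path processor, has uniform error at least $1$.
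\end{proposition}
\begin{proof}
Let $p_1\in B_{0,1}$, $p_2\in A_1$, and $p_3\in B_2$ have all signs equal to $+1$. Put $P^+=(p_1,p_2,p_3)$ and $P^-=(\tau p_1,p_2,p_3)$. The domain consists of the inputs $(G(v,v),P^\pm)$ with $v\in\mathbb S$. The target is $\pm1$ in one fixed output coordinate and zero elsewhere. By Lemma~\ref{lem:gadget}, the profile determines $\pm v$ from positions $(2,1)$ and $v$ from positions $(2,3)$. Their inner product is the target, which is therefore compatible.

The cache is homogeneous, and $p_1$ and $p_3$ have disjoint scopes. So the tagged selections of $P^+$ and $P^-$ can differ only at positions $(1,2)$ and $(2,1)$. The differences define a continuous map
\[
 \mathbb S\to\R^{2w},\qquad
 v\longmapsto\bigl(\widetilde y_{p_1p_2}-\widetilde y_{\tau p_1,p_2},\ \ \widetilde y_{p_2p_1}-\widetilde y_{p_2,\tau p_1}\bigr).
\]
This map is odd, because $\widetilde y_{ij}(-v)=\widetilde y_{\tau i,\tau j}(v)$ and $\tau p_2=p_2$. Since $2w<M$, it has a zero. At that $v$, the two paths receive the same prediction, while their targets differ by $2$.
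\end{proof}

\end{document}
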